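# A short proof of the recovery theorem for compressed solving

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the recovery theorem of Brugiapaglia, Nobile, Micheletti and Perotto for the CORSING (COmpRessed SolvING) method. The setting is theirs: an inf-sup stable weak problem, Riesz trial and test bases, a test space truncated and sampled according to the local $a$-coherence, and exact minimization of the sampled residual over $s$-sparse functions. We obtain both restricted inf-sup properties and the basic error estimates in expectation and in probability, with the original constants. The error estimates hold under a weaker condition on the number of tests. The proof uses neither Lieb's concavity theorem nor the Golden–Thompson inequality, and it quotes no concentration theorem. Their place is taken by the entrywise monotonicity of the exponential on nonnegative matrices.

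*2020 Mathematics Subject Classification.* Primary 65N30; Secondary 60B20, 94A20.

*Key words and phrases.* Compressed sensing, Petrov–Galerkin method, restricted inf-sup property, rank-one perturbation, nonnegative matrices.

## 1. Introduction

Compressed sensing reconstructs a vector with $s$ significant entries out of $N$ from a number of random measurements that depends mainly on $s$ [10]. The CORSING method [5] carries this principle over to weak formulations of PDEs. The unknown is the coefficient vector of the solution in a trial basis, and each measurement is the equation given by one randomly drawn test function.

The method was analyzed by Brugiapaglia, Nobile, Micheletti and Perotto [6]. Their main theorem bounds the CORSING error in terms of the best $s$-term approximation error. It requires the local $a$-coherence to have a small tail, and a number of tests of order $s^2\log(eN/s)$, up to factors depending on coherence, stability and confidence level. Its core is the *Restricted Inf-Sup Property* (RISP), that is, the stability of the sampled problem on sparse functions.

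**Comparison with other proofs.** The difficult step is a lower bound on the least eigenvalue of a random Gram matrix. In [6] this bound is imported from the matrix Chernoff theorem of Tropp [14], which rests on Lieb's concavity theorem. For identically distributed summands, the earlier argument of Ahlswede and Winter [1] gives the same constants, and it is the simplest previous route to them that we know. It iterates the Golden–Thompson inequality, whose usual proof combines trace inequalities for long matrix products with the Lie product formula [9].

Exchangeable pairs [13] and moment estimates [15] avoid these theorems, but they use other trace inequalities and give different constants. A net argument as in [3] gives the uniform RISP up to an absolute constant. On a fixed support, however, it replaces $\log(s/\varepsilon)$ by $s+\log(1/\varepsilon)$. Considerably longer multiscale arguments give a number of samples almost linear in $s$; see [4] for CORSING and [7] for recent progress on Fourier and Hadamard matrices. Those bounds are better for large $s$, but they do not yield the explicit statements of [6].

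**Main contributions of the paper.** Trace inequalities enter the existing proofs because the matrix exponential is neither multiplicative nor monotone for the semidefinite order. It is, however, monotone for the *entrywise* order on nonnegative matrices. One test function changes the Gram matrix by a rank-one term, and in a suitable basis this change can be compared entrywise with a multiple of the identity (Lemma 3.1). Leaving out one test function then gives the eigenvalue bound through one scalar differential inequality (Lemma 3.2). The only matrix theory required is the spectral theorem and the min-max principle.

From these two lemmas we derive the non-uniform and uniform RISP [6, Theorems 3.8 and 3.10] and the recovery estimates [6, Theorems 3.15 and 3.16], with unchanged constants. In the recovery estimates, the term $2s\log(eN/(2s))$ in the number of tests is lowered to $s\log(eN/s)$. We also treat the supplementary estimate for regular solutions [6, Theorem 3.18], whose original form we recover under a condition used in its original proof (Remark 3.9).

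The passage from the eigenvalue bound to recovery follows the ideas of [6], in a shorter coordinate-free form. The argument in expectation goes back to [8]. The basis in Lemma 3.1 was used by Katsnelson [12] for the rank-one case of the Bessis–Moussa–Villani conjecture. The scalar model for Lemma 3.2 is the size-bias proof of Poisson-type tail bounds [11, 2], and differential inequalities for expected trace exponentials appear in [13]; see also [16]. The bound in Lemma 3.2 is itself known [1, 14]. Our contribution is its proof, which we have not seen elsewhere.

**Outline of the paper.** Section 2 recalls the method, Section 3 contains all the proofs, and Section 4 comments on their scope.

## 2. CORSING

The setting and most of the notation are those of [6].

**2.1. Notation.** Let $U$ and $V$ be real separable Hilbert spaces, with trial basis $\{\psi_j\}_{j\in\mathbb N}$ and test basis $\{\varphi_q\}_{q\in\mathbb N}$. Write $[k]:=\{1,\dots,k\}$ and fix $N\in\mathbb N$. For $\mathcal S\subseteq[N]$ and $s\in[N]$, set
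$$
U^N_{\mathcal S}:=\operatorname{span}\{\psi_j\}_{j\in\mathcal S},\qquad
U^N_s:=\bigcup_{|\mathcal S|=s}U^N_{\mathcal S},
$$
$$
\mathbf K_{\mathcal S}:=\big((\psi_j,\psi_k)_U\big)_{j,k\in\mathcal S},\qquad
\kappa_s:=\min_{|\mathcal S|=s}\lambda_{\min}(\mathbf K_{\mathcal S}).
$$

**2.2. The reference problem.** Let $a:U\times V\to\mathbb R$ be bilinear and let $\mathcal F\in V^*$. We assume that, for some $\alpha,\beta>0$,
$$
\alpha\|w\|_U\le\sup_{v\ne0}\frac{a(w,v)}{\|v\|_V}\le\beta\|w\|_U,\qquad\forall w\in U, \tag{1}
$$
and that $u\in U$ solves $a(u,v)=\mathcal F(v)$ for all $v\in V$. We fix a best $s$-term approximation $u^s$, namely a point of $U^N_s$ closest to $u$.

**2.3. Main hypotheses.** The following assumptions are in force throughout.

**Hypothesis 1** (Riesz bases). *Both bases are Riesz bases. In particular, $\kappa_s>0$, every $v\in V$ has an expansion $v=\sum_qv_q\varphi_q$, and there are constants $0<c_\varphi\le C_\varphi$ such that*
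$$
c_\varphi\sum_qv_q^2\le\|v\|_V^2\le C_\varphi\sum_qv_q^2. \tag{2}
$$

**Hypothesis 2** (Local $a$-coherence). *The sequence $\mu^N_q:=\max_{j\in[N]}a(\psi_j,\varphi_q)^2$ is summable, and upper bounds $\nu^N_q\ge\mu^N_q$ are given.*

**2.4. The CORSING procedure.** Choose a truncation level $M$ and a number of tests $m$, and put
$$
L:=\sum_{q\le M}\nu^N_q,\qquad p_q:=\nu_q^N/L,\quad q\in[M].
$$
The number $L$ is denoted by $\|\boldsymbol\nu^{N,M}\|_1$ in [6]. It is positive under each truncation condition below, by (8) and (9).

Draw $\tau_1,\dots,\tau_m\in[M]$ independently with law $(p_q)$, and define the random seminorm
$$
\|w\|_m:=\Big[\frac1m\sum_{i=1}^m\frac{a(w,\varphi_{\tau_i})^2}{p_{\tau_i}}\Big]^{1/2},\qquad w\in U.
$$
The CORSING solution is an exact minimizer
$$
\widehat u\in\operatorname*{arg\,min}_{w\in U^N_s}\|w-u\|_m, \tag{3}
$$
with ties broken by any fixed rule. The objective involves only the data, since $a(w-u,\varphi_q)=a(w,\varphi_q)-\mathcal F(\varphi_q)$.

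In matrix terms, let $A_{ij}:=a(\psi_j,\varphi_{\tau_i})$ and $\mathbf D:=\operatorname{diag}((mp_{\tau_i})^{-1/2})$. For $w=\sum_{j\le N}w_j\psi_j$,
$$
\|w\|_m=\|\mathbf{DAw}\|_2=\sup_{\mathbf v\in\mathbb R^m\setminus\{0\}}\frac{\mathbf v^\intercal\mathbf{DAw}}{\|\mathbf v\|_2}.
$$
For $W=U^N_{\mathcal S}$ or $W=U^N_s$, the *RISP on $W$ with constant $\widetilde\alpha$* of [6] therefore reads $\inf_{w\in W\setminus\{0\}}\|w\|_m/\|w\|_U>\widetilde\alpha$. The infimum is attained, so this is equivalent to
$$
\|w\|_m>\widetilde\alpha\|w\|_U,\qquad\forall w\in W\setminus\{0\}. \tag{4}
$$

## 3. Theoretical analysis

For $\delta\in(0,1)$, let $\rho_\delta:=\delta+(1-\delta)\log(1-\delta)>0$. We fix $\widehat\delta,\overline\delta\in(0,1)$ and set
$$
\gamma:=(1-\widehat\delta)c_\varphi\alpha^2,\qquad
\widetilde\alpha:=[(1-\overline\delta)\gamma]^{1/2},
$$
$$
\widetilde C_{\mathcal S}:=[\rho_{\overline\delta}\,\gamma\,\lambda_{\min}(\mathbf K_{\mathcal S})]^{-1},\qquad
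\widetilde C_s:=[\rho_{\overline\delta}\,\gamma\,\kappa_s]^{-1}.
$$
The last three constants coincide with those of [6].

### 3.1. Preliminary results

The first lemma is the only place where noncommutativity needs attention.

**Lemma 3.1.** *Let $\mathbf H\in\mathbb R^{d\times d}$ be symmetric, $\|\mathbf x\|_2\le1$ and $t\ge0$. Then*
$$
\mathbf x^\intercal e^{\mathbf H-t\mathbf{xx}^\intercal}\mathbf x\ \ge\ e^{-t}\,\mathbf x^\intercal e^{\mathbf H}\mathbf x .
$$

*Proof.* We may assume $\mathbf x\neq0$. Let $\mathbf b_1:=\mathbf x/\|\mathbf x\|_2$, and let $\mathbf b_2,\dots,\mathbf b_d$ be an orthonormal basis of $\mathbf x^\perp$ that diagonalizes the quadratic form of $\mathbf H$ on $\mathbf x^\perp$. Choose their signs so that $\mathbf b_1^\intercal\mathbf H\mathbf b_j\ge0$ for $j\ge2$. In this basis, the off-diagonal entries of $\mathbf H$ are nonnegative, and $\mathbf{xx}^\intercal=\operatorname{diag}(\|\mathbf x\|_2^2,0,\dots,0)$.

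Adding $c\mathbf I$ to $\mathbf H$ multiplies both sides of the claim by $e^c$, so we may also assume that the diagonal entries of $\mathbf H$ are at least $t$. Then
$$
0\le\mathbf H-t\mathbf I\le\mathbf H-t\mathbf{xx}^\intercal\qquad\text{entrywise}.
$$
These inequalities pass to all powers, hence to the exponential series. Comparing the $(1,1)$ entries of the two exponentials proves the claim. □

The eigenvalue bound now follows by leaving out one sample.

**Lemma 3.2.** *Let $\mathbf x_1,\dots,\mathbf x_m$ be i.i.d. random vectors taking finitely many values in the unit ball of $\mathbb R^d$. Suppose that $\mathbb E[(\mathbf x_1^\intercal\mathbf w)^2]\ge\eta\|\mathbf w\|_2^2$ for all $\mathbf w\in\mathbb R^d$, where $\eta>0$. Then $\mathbf G:=\sum_{i=1}^m\mathbf x_i\mathbf x_i^\intercal$ satisfies*
$$
\mathbb P\{\lambda_{\min}(\mathbf G)\le(1-\delta)m\eta\}\le d\,e^{-\rho_\delta m\eta},\qquad\forall\delta\in(0,1).
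$$

*Proof.* Put $\mathbf G_0:=\mathbf G-\mathbf x_m\mathbf x_m^\intercal$ and $Z(t):=\mathbb E[\operatorname{tr}e^{-t\mathbf G}]$. For $t\ge0$,
$$
\begin{aligned}
-Z'(t)=\mathbb E[\operatorname{tr}(\mathbf Ge^{-t\mathbf G})]
&=m\,\mathbb E[\mathbf x_m^\intercal e^{-t\mathbf G}\mathbf x_m]\\
&\ge me^{-t}\,\mathbb E[\mathbf x_m^\intercal e^{-t\mathbf G_0}\mathbf x_m]\\
&\ge m\eta e^{-t}\,\mathbb E[\operatorname{tr}e^{-t\mathbf G_0}]\\
&\ge m\eta e^{-t}Z(t).
\end{aligned}\tag{5}
$$
The first line uses the symmetry among the samples, and the second is Lemma 3.1 with $\mathbf H=-t\mathbf G_0$. For the third, condition on $\mathbf G_0$, which is independent of $\mathbf x_m$, and apply the hypothesis to an orthonormal eigenbasis of $\mathbf G_0$. The fourth holds because, by the min-max principle, each ordered eigenvalue of $\mathbf G$ is at least the corresponding one of $\mathbf G_0$.

Since $Z(0)=d$, dividing (5) by $Z(t)$ and integrating gives
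$$
Z(t)\le d\exp\big(-m\eta(1-e^{-t})\big).
$$
Take $t=-\log(1-\delta)$. On the event in the statement, $\operatorname{tr}e^{-t\mathbf G}\ge e^{-t(1-\delta)m\eta}$. By Markov's inequality, its probability is at most
$$
d\,e^{t(1-\delta)m\eta-\delta m\eta}=d\,e^{-\rho_\delta m\eta}.\qquad\square
$$

### 3.2. Non-uniform restricted inf-sup property

We apply Lemma 3.2 directly in the Euclidean space $U^N_{\mathcal S}$.

**Theorem 3.3** (Non-uniform RISP). *Let $\mathcal S\subseteq[N]$ have $s$ elements, and let $0<\varepsilon<1$. Assume that*
$$
s\sum_{q>M}\mu^N_q\le c_\varphi\alpha^2\lambda_{\min}(\mathbf K_{\mathcal S})\,\widehat\delta, \tag{6}
$$
$$
m\ge\widetilde C_{\mathcal S}\,sL\log(s/\varepsilon). \tag{7}
$$
*Then the RISP (4) holds on $U^N_{\mathcal S}$ with probability at least $1-\varepsilon$.*

*Proof.* Write $\lambda:=\lambda_{\min}(\mathbf K_{\mathcal S})$ and let $w=\sum_{j\in\mathcal S}w_j\psi_j$. By the Cauchy–Schwarz inequality,
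$$
a(w,\varphi_q)^2\le s\mu^N_q\sum_{j\in\mathcal S}w_j^2\le\frac{s\mu^N_q}{\lambda}\|w\|_U^2,\qquad\forall q\in\mathbb N. \tag{8}
$$
Expanding $v$ in the test basis and using (2), we also have
$$
a(w,v)^2\le c_\varphi^{-1}\|v\|_V^2\sum_qa(w,\varphi_q)^2 .
$$
Thus (1) gives $\sum_qa(w,\varphi_q)^2\ge c_\varphi\alpha^2\|w\|_U^2$. By (8) and (6), the terms with $q>M$ contribute at most $\widehat\delta c_\varphi\alpha^2\|w\|_U^2$, and so
$$
\sum_{q\le M}a(w,\varphi_q)^2\ge\gamma\|w\|_U^2. \tag{9}
$$

Define i.i.d. random elements $x_1,\dots,x_m$ of $U^N_{\mathcal S}$ by
$$
(x_i,w)_U=\Big(\frac{\lambda}{s\nu^N_{\tau_i}}\Big)^{1/2}a(w,\varphi_{\tau_i}),\qquad\forall w\in U^N_{\mathcal S}.
$$
By (8), $\|x_i\|_U\le1$, and indices with $p_q=0$ contribute nothing to (9). Hence, with $\eta:=\lambda\gamma/(sL)$,
$$
\mathbb E[(x_i,w)_U^2]=\frac{\lambda}{sL}\sum_{q\le M}a(w,\varphi_q)^2\ge\eta\|w\|_U^2,
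\qquad
\sum_{i=1}^m(x_i,w)_U^2=\frac{m\eta}{\gamma}\|w\|_m^2 .
$$
Apply Lemma 3.2 in an orthonormal basis of $U^N_{\mathcal S}$. Outside an event of probability at most $s\exp(-\rho_{\overline\delta}m\eta)$, every nonzero $w\in U^N_{\mathcal S}$ satisfies $\|w\|_m^2>(1-\overline\delta)\gamma\|w\|_U^2$. By (7), this probability is at most $\varepsilon$. □

### 3.3. Uniform restricted inf-sup property

To count supports we use
$$
\binom Ns\le\frac{N^s}{s!}<\Big(\frac{eN}{s}\Big)^s. \tag{10}
$$

**Theorem 3.4** (Uniform RISP). *Let $s\in[N]$ and $0<\varepsilon<1$. Assume that*
$$
s\sum_{q>M}\mu^N_q\le c_\varphi\alpha^2\kappa_s\widehat\delta,
\qquad
m\ge\widetilde C_s\,sL\,[s\log(eN/s)+\log(s/\varepsilon)].
$$
*Then the RISP (4) holds on $U^N_s$ with probability at least $1-\varepsilon$.*

*Proof.* Since $\kappa_s\le\lambda_{\min}(\mathbf K_{\mathcal S})$, Theorem 3.3 applies to every $\mathcal S$ of size $s$, with $\varepsilon(eN/s)^{-s}$ in place of $\varepsilon$. Add the failure probabilities and use (10). □

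### 3.4. Recovery error analysis

In this subsection $2s\le N$, $0<\varepsilon<1$, and
$$
2s\sum_{q>M}\mu^N_q\le c_\varphi\alpha^2\kappa_{2s}\widehat\delta,
\qquad
m\ge2\widetilde C_{2s}\,sL\,[s\log(eN/s)+\log(2s/\varepsilon)]. \tag{11}
$$
We write $r:=u^s-u$, which is deterministic.

**Lemma 3.5.** *Under (11), there is an event $\Omega_*$ with $\mathbb P(\Omega_*^c)<\varepsilon$ on which*
$$
\|\widehat u-u\|_U\le\|r\|_U+\frac2{\widetilde\alpha}\|r\|_m. \tag{12}
$$
*Moreover,*
$$
\mathbb E[\|r\|_m^2]\le C_\varphi\beta^2\|r\|_U^2. \tag{13}
$$

*Proof.* Fix a set $\mathcal S_*$ of size $s$ with $u^s\in U^N_{\mathcal S_*}$. Let $\Omega_*$ be the event that (4) holds on $U^N_{\mathcal S}$ for all $\binom{N-s}{s}$ sets $\mathcal S\supseteq\mathcal S_*$ of size $2s$. Theorem 3.3, with $2s$ and $\varepsilon(eN/s)^{-s}$ in place of $s$ and $\varepsilon$, together with (10), gives $\mathbb P(\Omega_*^c)<\varepsilon$.

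The difference $\widehat u-u^s$ lies in one of these spaces. On $\Omega_*$, the minimality (3) therefore yields
$$
\widetilde\alpha\|\widehat u-u^s\|_U\le\|\widehat u-u^s\|_m\le\|\widehat u-u\|_m+\|r\|_m\le2\|r\|_m,
$$
and (12) follows from the triangle inequality.

Next, $\mathbb E[\|r\|_m^2]\le\sigma:=\sum_{q\le M}a(r,\varphi_q)^2$. For $v:=\sum_{q\le M}a(r,\varphi_q)\varphi_q$, relations (1) and (2) give
$$
\sigma=a(r,v)\le\beta\|r\|_U(C_\varphi\sigma)^{1/2},
$$
which proves (13). □

For $\mathcal K>0$, let $\mathcal T_{\mathcal K}w:=\mathcal Kw/\max\{\mathcal K,\|w\|_U\}$ be the radial projection onto the ball of radius $\mathcal K$. We can now prove the main theorem.

**Theorem 3.6** (Error estimates in expectation and in probability). *Let $2s\le N$ and $0<\varepsilon<1$, and assume (11).*

(i) *If $\mathcal K>0$ and $\|u\|_U\le\mathcal K$, then*
$$
\mathbb E[\|\mathcal T_{\mathcal K}\widehat u-u\|_U]<\Big(1+\frac{2\beta C_\varphi^{1/2}}{\widetilde\alpha}\Big)\|u^s-u\|_U+2\mathcal K\varepsilon .
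$$

(ii) *With probability at least $1-2\varepsilon$,*
$$
\|\widehat u-u\|_U\le\Big(1+\frac{2\beta C_\varphi^{1/2}}{\widetilde\alpha\sqrt\varepsilon}\Big)\|u^s-u\|_U,
$$
*with strict inequality unless $u=u^s$.*

*Proof.* (i) For a unit vector $z\in U$, the function $t\mapsto\|tz-u\|_U^2$ is nondecreasing for $t\ge\mathcal K$, because $(z,u)_U\le\mathcal K$. Hence
$$
\|\mathcal T_{\mathcal K}\widehat u-u\|_U\le\min\{\|\widehat u-u\|_U,\,2\mathcal K\}.
$$
Using (12) on $\Omega_*$ and the bound $2\mathcal K$ elsewhere, we obtain
$$
\mathbb E[\|\mathcal T_{\mathcal K}\widehat u-u\|_U]\le\|r\|_U+\frac2{\widetilde\alpha}\mathbb E[\|r\|_m]+2\mathcal K\,\mathbb P(\Omega_*^c).
$$
Now $\mathbb P(\Omega_*^c)<\varepsilon$, and $\mathbb E[\|r\|_m]\le\beta C_\varphi^{1/2}\|r\|_U$ by (13) and the Cauchy–Schwarz inequality.

(ii) If $r=0$, then $\widehat u=u$ on $\Omega_*$ by (12). Otherwise, (13) and Markov's inequality give $\|r\|_m<\beta(C_\varphi/\varepsilon)^{1/2}\|r\|_U$ with probability at least $1-\varepsilon$. Insert this into (12). □

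**Remark 3.7.** Theorems 3.15 and 3.16 of [6] assume (11) with $2s\log(eN/(2s))$ in place of $s\log(eN/s)$. The difference between these terms is $s\log(eN/(4s))$, which is positive since $N\ge2s$. Theorem 3.6 thus contains both results. The strict inequality printed in [6, Theorem 3.16] has to be read as non-strict when $u=u^s$, since its right-hand side then vanishes.

For more regular solutions, the factor $\varepsilon^{-1/2}$ can be removed.

**Theorem 3.8** (Error estimate for regular solutions). *Let $2s\le N$ and $0<\varepsilon\le1/2$, and assume (11). Let $\widetilde U\subseteq U$ and $\widetilde V\supseteq V$ be normed spaces such that $u$ and all $\psi_j$ belong to $\widetilde U$. Suppose that, for some $\widetilde\beta,A>0$,*
$$
|a(w,v)|\le\widetilde\beta\|w\|_{\widetilde U}\|v\|_{\widetilde V}\quad(w\in\widetilde U,\ v\in V),
\qquad
\|\varphi_q\|^2_{\widetilde V}\le A\nu^N_q\quad(q\in\mathbb N).
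$$
*Then, with probability at least $1-2\varepsilon$,*
$$
\|\widehat u-u\|_U\le\frac{4\beta C_\varphi^{1/2}}{\widetilde\alpha}\|u^s-u\|_U
+\frac{2\widetilde\beta A^{1/2}}{\widetilde\alpha}\Big(\frac{L\log(1/\varepsilon)}{m}\Big)^{1/2}\|u^s-u\|_{\widetilde U}.
$$

*Proof.* By (12), we may assume $r\ne0$. The quantity $m\|r\|_m^2$ is a sum of $m$ independent variables with values in $[0,B]$, where $B:=\widetilde\beta^2AL\|r\|_{\widetilde U}^2$. Since $e^y\le1+2y$ on $[0,1]$, independence and (13) give
$$
\mathbb E[\exp(m\|r\|_m^2/B)]\le\exp(2mC_\varphi\beta^2\|r\|_U^2/B).
$$
By Markov's inequality, with probability at least $1-\varepsilon$,
$$
\|r\|_m^2\le2C_\varphi\beta^2\|r\|_U^2+B\log(1/\varepsilon)/m .
$$
Take square roots and insert the result into (12). The coefficient of $\|r\|_U$ is at most $4\beta C_\varphi^{1/2}/\widetilde\alpha$, because $\widetilde\alpha\le\beta C_\varphi^{1/2}$ and $1+2\sqrt2<4$. □

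**Remark 3.9.** In [6, Theorem 3.18], the factor $(L\log(1/\varepsilon)/m)^{1/2}$ is replaced by $L^{1/4}$. The last step of the proof there uses
$$
m\ge2\max\{L,1\}\log(1/\varepsilon). \tag{14}
$$
Under (14), our factor is at most $\min\{L,1\}^{1/2}\le L^{1/4}$. We thus recover that estimate and remove its growth in $L$.

Condition (14) follows from the sampling hypothesis [6, (42)] when $s\widetilde C_{2s}\ge1$, as in the application [6, Proposition 4.7]. It does not follow in general. Indeed, once $L\ge1$, replacing $(a,\mathcal F,\boldsymbol\nu^N)$ by $(ta,t\mathcal F,t^2\boldsymbol\nu^N)$ with $t>1$ leaves that hypothesis unchanged and multiplies $L$ by $t^2$. We claim the form with $L^{1/4}$ only under (14).

## 4. Conclusions

The stability and recovery theorems for CORSING follow from an entrywise comparison of two nonnegative matrices and the scalar differential inequality (5). The argument uses three features of the method: each test contributes a matrix of rank one, the tests are independent and identically distributed, and only the least eigenvalue matters. We do not claim a new proof of the general matrix Chernoff theorem.

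As in [6], the minimization (3) is assumed to be exact, and the union bound over supports leaves a quadratic dependence on $s$. For an almost linear dependence, and for recovery by Orthogonal Matching Pursuit, we refer to [4].
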